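# Survival-Time Risk Under Unknown Channel Order: Worst Cases and Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the survival-time risk of a link can be when only low-order loss statistics are known and the channel memory is unrestricted. Zheng, Xu, Hofmann, and Fitzek located the worst channel one Markov order above the fit, to first order in the risk. We keep their assumptions of stationarity and of transition probabilities bounded away from zero. For dense attempts, we solve their first-order problem at every order, including infinite order, and bound the exact worst-case risk for every mission length. For a nondegenerate fit, channels of a given order capture the unrestricted worst case up to a bounded factor if and only if this order reaches an explicit critical value. For Gilbert fits, the factor is then below $1/(1-e^{-1/e})\approx3.249$, and this constant is best possible. For higher-order fits, the bound carries a fit-dependent correction that vanishes as the survival time grows. The guarantee can fail under periodic attempts spaced beyond the channel order.

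**Index Terms.** Survival time, bursty packet loss, unknown Markov order, worst-case risk, first-passage times, model uncertainty.

## I. Introduction

Networked control applications tolerate isolated packet losses but fail when no update arrives within their survival time. The probability of such a failure during a mission is usually computed from a low-order model, such as the Gilbert model [2]. This model fixes the loss rate and the mean burst length, but it leaves open the probability of the long bursts that cause failures. A reliability certificate should therefore cover every channel that could have produced the fit.

Measured traces [3] and thresholded fading processes [4] can have dependencies that a first-order model misses, and reliability bounds under unknown dependence are studied in [5]. The closest work is that of Zheng *et al.* [1], who consider the channels of order $L+1$ that share a fit of order $L$. Their Theorem 1 approximates the risk by the expected number of violations when violations are rare. Their Theorem 2 maximizes this expectation over the class for dense attempts. The resulting certificate does not cover higher orders, and we show in Sec. V that it is exceeded in their own example. This raises the question: *how much risk is missed by bounding the channel order, and which order is enough?*

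We answer this question through the distribution of loss-run lengths. A channel with long memory has two advantages over one with short memory. It can end bursts just after they cause a violation, and it can space the violations evenly. We quantify both effects and show that they can be extremal simultaneously. The comparison is in the spirit of the price of correlations of Agrawal *et al.* [6], which compares arbitrary dependence with independence. Here, both sides are worst cases over stationary channels with the same block statistics.

Our contributions are the following.

(i) For dense attempts, we extend [1, Theorem 2] to every order. This gives the exact risk interval for missions of at most twice the survival time, and two-sided bounds on the worst-case risk for all missions (Theorems 1 and 2).

(ii) We find the critical order from which the dense-attempt worst case is captured up to a bounded factor, with the sharp factor for Gilbert fits (Theorem 3). No rare-failure assumption is needed.

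(iii) We compute the exact dense-attempt risk interval under unknown order by a linear program. For Gilbert fits with loss rate at most $1/2$ and no positivity bound, we give the worst case in closed form (Propositions 1 and 2).

(iv) We show that a bounded order can miss an exponentially large factor under periodic attempts (Proposition 3).

## II. System Model and Problem Statement

### A. Channel and Compatible Classes

We use the model of [1] without its order restriction. A channel is a stationary binary process $\{\gamma_t\}$, where $1$ is a success and $0$ a loss, and $\Pr(w)$ is the probability of the word $w$. Fix $\eta\in(0,\frac12)$ and let $q=1-\eta$. A channel is *$\eta$-positive* if $\Pr(wa)\ge\eta\Pr(w)$ for all words $w$ and symbols $a$.

Let $c$ be a stationary $(L+1)$-block distribution, $L\ge1$. The *fit* is the order-$L$ Markov chain with this block distribution, and we assume that it is $\eta$-positive. For $L=1$ it is a Gilbert fit. The class $\mathcal C_\infty$ consists of all $\eta$-positive channels with block distribution $c$. For $L<M<\infty$, the class $\mathcal C_M$ consists of those members that are Markov of order at most $M$. The class analyzed in [1] is $\mathcal C_{L+1}$.

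### B. Survival Time and Risk

A mission of $T$ slots fails if it contains $D$ consecutive slots without a successful attempt. We assume $L<D\le T$ and write $n=T-D$. Except in Sec. IV, attempts are *dense*, i.e., made in every slot. The risk $R$ is then the probability that $\gamma_1\cdots\gamma_T$ contains $0^D$. With
$$y_j=\Pr(10^j),\qquad z_j=\Pr(0^j),$$
the expected number of violations is
$$\Lambda=z_D+ny_D. \tag{1}$$

### C. Risk Identifiability

Let $R_M^+$ and $R_M^-$ be the largest and smallest risks over $\mathcal C_M$, and define $\Lambda_M^\pm$ likewise. Our objective is to find these extremes and to compare $R_M^+$ with $R_\infty^+$.

Replacing a channel by the order-$T$ chain with the same $(T+1)$-block distribution preserves $c$, $\eta$-positivity, and the risk. Hence $R_\infty^\pm$ are also the extremes over all finite orders.

The same step lets us *regularize* an arbitrary channel whose block distribution $c$ has positive entries. We mix the channel with its fit, giving the fit weight $\epsilon$, and pass to the order-$T$ chain. The result has the same $c$ and is $\eta$-positive for some $\eta>0$. Its risk differs from the original one by at most $\epsilon$.

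### D. Structure of the Compatible Classes

We call $(y_j)_{j\ge L}$ the *profile* of a channel. Put
$$y=c(10^L),\qquad z=c(0^{L+1}),\qquad \beta=y/z.$$
A sequence is *admissible* if
$$y_L=y,\qquad \sum_{j>L}y_j=z,\qquad \eta y_j\le y_{j+1}\le qy_j\quad(j\ge L), \tag{2}$$
and we then write $z_j=\sum_{i\ge j}y_i$. It has *order $M$* if $y_{j+1}=\rho y_j$ for all $j\ge M$ and some *persistence* $\rho$. In that case $z_M/y_M=1/(1-\rho)$. Order $\infty$ imposes no condition.

The *run channel* of an admissible sequence follows the fit unless the last $L$ outcomes are losses. After a run of exactly $j\ge L$ losses, it produces another loss with probability $y_{j+1}/y_j$. It is a variant of the run-length loss models of [7].

For finite $M>L$ and $x>0$, define
$$\underline F_M(x)=\sum_{j=L+1}^{M-1}\max\{y\eta^{j-L},xq^{j-M}\},\qquad
\overline F_M(x)=\sum_{j=L+1}^{M-1}\min\{yq^{j-L},x\eta^{j-M}\}.$$

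**Lemma 1 (Profile structure).**

(i) For $L<M\le\infty$, the profiles of channels in $\mathcal C_M$ are exactly the admissible sequences of order $M$. Each is realized by its run channel.

(ii) For finite $M$, every admissible sequence has a pair $(x,u)=(y_M,z_M/y_M)$ satisfying
$$y\eta^{M-L}\le x\le yq^{M-L},\qquad \frac1q\le u\le\frac1\eta,\qquad \underline F_M(x)\le z-ux\le\overline F_M(x). \tag{3}$$
Conversely, every pair satisfying (3) arises from an admissible sequence of order $M$.

*Proof:* (i) For a channel in $\mathcal C_M$, stationarity gives $y_j=z_j-z_{j+1}$. Positivity gives $z_j\to0$ and the ratio bounds in (2). The Markov property makes the ratio constant for $j\ge M$.

For the converse, view the run channel as a Markov chain $X_t$ whose states are the words $w\ne0^L$ of length $L$ and the run lengths $j\ge L$. Give these states the masses $c(w)$ and $y_j$. The run states then have total mass $y+z=c(0^L)$. The flow into state $L$ is $c(10^L)=y_L$, and the flow into state $j+1$ is $y_{j+1}$. The flow from the run states to $0^{L-1}1$ is
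$$\sum_{j\ge L}(y_j-y_{j+1})=y=c(0^L1),$$
as in the fit. All other flows are those of the fit. The masses are therefore stationary, and the channel has block distribution $c$ and the given profile. It is $\eta$-positive by (2). If the profile has finite order $M$, its transition probabilities depend only on the last $M$ outcomes.

(ii) Iterating the ratio bounds forward from $L$, and in both directions from $M$, gives (3). Conversely, assume (3) and consider the two sequences
$$\max\{y\eta^{j-L},xq^{j-M}\},\qquad \min\{yq^{j-L},x\eta^{j-M}\},\qquad L\le j\le M.$$
Both start at $y$, end at $x$, and have successive ratios in $[\eta,q]$. A convex combination of them has sum $z-ux$ over $L<j<M$. Continuing it geometrically with $\rho=1-1/u$ gives the required sequence. ∎

We reuse the running example of [1], which has $L=1$, $\eta=0.05$, and $(c(00),c(01),c(10),c(11))=(0.12,0.08,0.08,0.72)$. Here $\beta=2/3$.

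## III. Dense Attempts: A Critical Order Decides

### A. Risk Bounds for All Mission Lengths

The lower bound in [1, Theorem 1] becomes negative for long missions. By Lemma 1, run channels realize every attainable value of $\Lambda$, so a lower bound for these channels suffices to control the worst case.

For $w\in\{0,1\}^L\setminus\{0^L\}$, let $h(w)$ be the mean time the fit takes to reach context $0^L$ from $w$. Define
$$H=\max_w h(w)-h(0^{L-1}1),\qquad \delta=\frac{Hz}{D-L}. \tag{4}$$
The constant $H\ge0$ depends only on $c$. For $L=1$ there is only one such word $w$, so $H=\delta=0$.

**Theorem 1 (Risk bounds for all mission lengths).** Every channel satisfies $R\le\Lambda$, with equality if $T\le2D$. Every run channel satisfies $R\ge1-e^{-\Lambda/(1+\delta)}$. Consequently, for $L<M\le\infty$,
$$1-\exp\Big(-\frac{\Lambda_M^+}{1+\delta}\Big)\le R_M^+\le\Lambda_M^+, \tag{5}$$
and $R_M^\pm=\Lambda_M^\pm$ if $T\le2D$.

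The upper bound is that of [1] and is a case of Hunter's inequality [8]. The lower bound uses two classical ideas, namely the relation between hitting and return times [9] and the aging of first-passage times [10], [11]. We derive what is needed from both.

*Proof:* A failure occurs if and only if the mission starts with $0^D$ or the word $10^D$ starts in one of the slots $1,\dots,n$. The probabilities of these events sum to $\Lambda$, and the events are disjoint if $n\le D$.

For a run channel, let $V$ be the set of states $j\ge D$ and put $s_i=\Pr(X_0,\dots,X_i\notin V)$. Then $1-R=s_n$ and $s_0=1-z_D$, and $s_i\to0$ by positivity. Let $G$ be the hitting time of $V$ from the state $0^{L-1}1$. An exit from $V$ has probability $\Pr(0^D1)=y_D$ per slot and leads to this state. Stationarity therefore gives
$$s_i-s_{i+1}=\Pr(X_{-1}\in V,\ X_0,\dots,X_i\notin V)=y_D\Pr(G>i).$$
Summing yields $s_i=y_D\,\mathbb E(G-i)^+$, and in particular $\mathbb EG\le1/y_D$.

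Let $t(\xi)$ be the mean hitting time of $V$ from state $\xi$. Every path from a word state $w$ to $V$ passes through state $L$, so $t(w)=h(w)+t(L)$. Every path from $L$ to $V$ passes through each $j\in[L,D)$, so $t(j)\le t(L)$. Hence $t(\xi)\le\mathbb EG+H$ for all $\xi\notin V$.

The profile is decreasing, so $y_D\le z/(D-L)$ and $\mathbb EG+H\le(1+\delta)/y_D$. By the Markov property at time $i$,
$$s_i=y_D\,\mathbb E\big[t(X_i)\mathbf 1\{G>i\}\big]\le\frac{1+\delta}{y_D}\,(s_i-s_{i+1}),$$
where the expectation is for the chain started at $0^{L-1}1$. It follows that
$$s_n\le(1-z_D)\Big(1-\frac{y_D}{1+\delta}\Big)^n\le e^{-\Lambda/(1+\delta)}.$$
Lemma 1(i) now gives (5). ∎

### B. Worst-Case Persistence at Every Order

It remains to find $\Lambda_M^\pm$. Write $m=M-L$ and $\sigma_i(r)=\sum_{j=1}^ir^j$, with $\sigma_0=0$. Define
$$u_M(r)=\frac{1/\beta-\sigma_{m-1}(r)}{r^m},\qquad U_M=\Big[\frac1q,\frac1\eta\Big]\cap[u_M(q),u_M(\eta)],$$
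$$x_M^+(u)=\min_{0\le i<m}\frac{z-y\sigma_i(\eta)}{u+\sigma_{m-1-i}(1/q)},\qquad
x_M^-(u)=\max_{0\le i<m}\frac{z-y\sigma_i(q)}{u+\sigma_{m-1-i}(1/\eta)}.$$
We also need $\theta_m=\sigma_{m-1}(\eta)+\eta^{m-1}$. Since $\theta_{m+1}-\theta_m=\eta^{m-1}(2\eta-1)<0$, this sequence decreases from $\theta_1=1$ to the limit $\eta/q$.

**Theorem 2 (Worst-case persistence at every order).**

(i) For finite $M>L$, the quantity $u=1/(1-\rho)$ ranges exactly over $U_M$ in $\mathcal C_M$. The persistence $\rho=q$ is attainable if and only if $\beta\theta_{M-L}\le1$.

(ii) For $L<M\le D$,
$$\Lambda_M^\pm=\operatorname*{max/min}_{u\in U_M}\ x_M^\pm(u)\,(n+u)\Big(1-\frac1u\Big)^{D-M}. \tag{6}$$
For $D\le M\le\infty$, we have $\Lambda_M^\pm=\Lambda_D^\pm$.

(iii) If $\beta\le1$ and $N=(q^{-(D-L-1)}-1)/\eta$, then
$$\Lambda_\infty^+=z\,\frac{n+u}{N+u},\qquad
u=\begin{cases}1/\eta,&n\le N,\\ \max\{1/q,\,u_D(q)\},&n>N.\end{cases} \tag{7}$$

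*Proof:* (i) Fix $u\in[1/q,1/\eta]$. On $[y\eta^m,yq^m]$, the functions $\underline F_M(x)+ux\le\overline F_M(x)+ux$ are continuous and strictly increasing. They agree at each endpoint $x=yr^m$, $r\in\{\eta,q\}$, where their value is $y\sigma_{m-1}(r)+uyr^m$. Thus (3) has a solution $x$ if and only if $z$ lies between the two endpoint values, i.e., if and only if $u\in U_M$.

The fit belongs to $\mathcal C_M$, so $U_M$ is nonempty. It therefore contains $1/\eta$ if and only if $u_M(\eta)\ge1/\eta$, which is the condition $\beta\theta_m\le1$.

(ii) For $u\in U_M$, the largest solution of (3) is the root of $\underline F_M(x)+ux=z$, and the smallest is the root of $\overline F_M(x)+ux=z$. In each of the two sums, the first argument of the maximum or minimum is selected on an initial segment of indices. Hence
$$\underline F_M(x)=\max_{0\le i<m}\{y\sigma_i(\eta)+x\sigma_{m-1-i}(1/q)\},$$
$$\overline F_M(x)=\min_{0\le i<m}\{y\sigma_i(q)+x\sigma_{m-1-i}(1/\eta)\},$$
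and the roots are $x_M^+(u)$ and $x_M^-(u)$. A profile of order $M\le D$ has $y_D=x(1-1/u)^{D-M}$ and $z_D=uy_D$, so (1) gives (6). Finally, $\Lambda$ depends only on $(y_D,z_D)$, and by Lemma 1(ii) every attainable pair is attained at order $D$.

(iii) Note that $N=\sigma_{D-L-1}(1/q)$. For $u\in U_D$, the number $x=z/(N+u)$ satisfies
$$x\ge z\eta q^{D-L-1}\ge y\eta q^{D-L-1}.$$
Then $xq^{j-D}\ge y\eta^{j-L}$ for all $j>L$, so $\underline F_D(x)=Nx$ and $x=x_D^+(u)$. The function $z(n+u)/(N+u)$ is nondecreasing in $u$ if $n\le N$ and decreasing otherwise. Since $1/\eta\in U_D$ by (i), the claim follows. ∎

For $M=L+1$, we have $x_M^\pm(u)=z/u$, and (6) reduces to the optimization of $z\rho^{D-L-1}[1+n(1-\rho)]$ in [1, Theorem 2].

Equation (7) shows what changes under unknown order when $\beta\le1$. For $n\le N$, the most persistent channel of order $L+1$ maximizes $\Lambda$ over all orders. For $n>N$, the maximizer is as persistent as possible from run length $L+1$ up to $D$, and then ends the run as quickly as the constraints allow.

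### C. The Price of Unknown Order

We call the fit *nondegenerate* if its loss probability after $L$ losses exceeds $\eta$, i.e., if $\beta<q/\eta$. Otherwise (2) has only one solution. For a nondegenerate fit, the *critical order*
$$M^\star=L+\min\{m\ge1:\beta\theta_m\le1\} \tag{8}$$
is finite. By Theorem 2(i), it is the least order above $L$ that admits $\rho=q$.

For $k\ge1$ and $\ell\ge0$, define
$$\alpha_{k,\ell}=\max_{0<r<1}\frac{(k+\ell+1)\,r^k}{\ell+1/(1-r)}. \tag{9}$$
At the maximizer, $\omega=1/(1-r)$ solves $\omega(\omega-1)=k(\omega+\ell)$, so $\omega\ge k+1$. The choice $r=k/(k+1)$ shows that
$$\alpha_{k,\ell}\ge\Big(\frac k{k+1}\Big)^k>\frac1e,$$
and the first inequality is an equality for $\ell=0$. For $M\ge M^\star$, we put $\alpha=\alpha_{D-M,\,M-M^\star}$ if $M<D$, and $\alpha=1$ if $M\ge D$.

**Theorem 3 (Price of unknown order).** Consider dense attempts, a nondegenerate fit, and $L<M<\infty$.

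(i) If $M\ge M^\star$, then for all $T\ge D>L$,
$$\Lambda_M^+\ge\alpha\Lambda_\infty^+,\qquad R_M^+\ge1-\exp\Big(-\frac{\alpha R_\infty^+}{1+\delta}\Big). \tag{10}$$
In particular, $R_\infty^+/R_M^+\le1/(1-e^{-\alpha/(1+\delta)})$. For Gilbert fits, this gives
$$\frac{R_\infty^+}{R_M^+}\le\frac1{1-e^{-\alpha}}<\frac1{1-e^{-1/e}}<3.25. \tag{11}$$

(ii) Fix $L$, $M$, $D$, and $\lambda\in(0,1]$. There is a sequence of triples $(c,\eta,T)$, all with $M^\star=L+1$, along which
$$R_\infty^+\to\lambda,\qquad\Lambda_\infty^+\to\lambda,\qquad\Lambda_M^+\to\alpha\lambda,\qquad\limsup R_M^+\le1-e^{-\alpha\lambda}.$$
Thus the first inequality in (10) is sharp for every $L$, and the second is sharp at every risk level for $L=1$. The constant $1/(1-e^{-1/e})$ in (11) cannot be lowered.

(iii) If $M<M^\star$, there are $C>0$ and $\bar\rho<q$, depending only on $c$, $\eta$, and $M$, such that
$$R_\infty^+/R_M^+\ge C\,(q/\bar\rho)^D\qquad\text{whenever }M^\star\le D\le T\le q^{-D}.$$

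*Proof of (i):* The second inequality in (10) follows from the first and (5). The ratio bounds then follow from the concavity of $s\mapsto1-e^{-\alpha s/(1+\delta)}$ on $[0,1]$. For $M\ge D$, the first inequality is contained in Theorem 2(ii). We may therefore assume $k=D-M\ge1$, and we put $\ell=M-M^\star$.

*Step 1: shape of the extremal profiles.* For finite $J\ge M^\star$ and $u\in U_J$, let $Y(J,u)$ be the order-$J$ profile with persistence $1-1/u$ and
$$y_j=\max\{y\eta^{j-L},\ x_J^+(u)\,q^{j-J}\},\qquad L\le j\le J.$$
It is admissible by the proofs of Lemma 1 and Theorem 2. We claim that
$$y_j=y_J\,q^{j-J}\qquad\text{for }M^\star\le j\le J. \tag{12}$$
The ratio of the second argument of the maximum to the first increases with $j$, so it suffices to check $j=M^\star$. If (12) failed there, then $y_j=y\eta^{j-L}$ for all $j\le M^\star$, and $y_J<y_{M^\star}q^{J-M^\star}$. The latter inequality and (2) give $z_{M^\star}<y_{M^\star}/\eta$. Summing the profile then gives $z<y\theta_{M^\star-L}$, which contradicts (8).

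*Step 2: competitors of order $M$.* By Theorem 2(ii), some profile $(y_j)=Y(D,v)$ attains $\Lambda_\infty^+=y_D(n+v)$. By (12),
$$u_0:=\frac{z_M}{y_M}=\frac{1-q^k}{\eta}+q^kv.$$
Since $1\le v\le1/\eta$, we have $u_0\ge v$ and $u_0\ge\sum_{i=0}^kq^i$. Lemma 1(ii) gives $u_0\in U_M$, and $1/\eta\in U_M$ because $M\ge M^\star$. Hence $[u_0,1/\eta]\subseteq U_M$. Moreover, $y_Dq^{j-D}=y_Mq^{j-M}$ by (12), so $\underline F_M(y_M)+u_0y_M=z$. This means that $y_M=x_M^+(u_0)$.

For $u\in[u_0,1/\eta]$, let $(y_j')=Y(M,u)$ and $\rho=1-1/u$. The root $x_M^+(u)$ decreases with $u$, so $y_j'\le y_j$ for $j\le M$. Both profiles have the same total, and thus $z'_{M^\star}\ge z_{M^\star}$. With $\sigma=\sigma_\ell(1/q)$, applying (12) to both profiles turns this into $y_M'(\sigma+u)\ge y_M(\sigma+u_0)$. Therefore
$$\frac{y_D'}{y_D}\ge\frac{\sigma+u_0}{\sigma+u}\Big(\frac\rho q\Big)^k. \tag{13}$$

*Step 3: choice of the persistence.* Let $r$ attain the maximum in (9), let $\omega=1/(1-r)$, and take
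$$u=\max\Big\{u_0,\frac1{1-qr}\Big\}\le\frac1\eta.$$
Then $\rho/q\ge r$. If $u=u_0$, the right side of (13) is at least $r^k$, and $r^k\ge\alpha$ because $\omega\ge k+1$.

Otherwise $u=1/(1-qr)$. Consider the two probability distributions on the integers $i\ge-\ell$ given by
$$p_i=\frac{\mathbf 1\{i\le k\}}{k+\ell+1},\qquad p_i'=\frac{r^{\max\{i,0\}}}{\ell+\omega}.$$
Since $\omega\ge k+1$, we have $p_i\ge p_i'$ for $i\le k$ and $p_i\le p_i'$ for $i>k$. Hence $\sum_i(p_i-p_i')(q^i-q^k)\ge0$, and so
$$\frac{\sigma+u_0}{k+\ell+1}\ge\sum_ip_iq^i\ge\sum_ip_i'q^i=\frac{\sigma+u}{\ell+\omega}.$$
The right side of (13) is then at least $(k+\ell+1)r^k/(\ell+\omega)=\alpha$.

In both cases $y_D'\ge\alpha y_D$ and $u\ge v$. Consequently,
$$\Lambda_M^+\ge y_D'(n+u)\ge\alpha y_D(n+v)=\alpha\Lambda_\infty^+.$$

*Proof of (ii):* List all words of length $L+1$ that do not contain $0^L$. Let $\Omega$ be their concatenation, with a $1$ inserted before and after each. For large $P$, pad $0^D\Omega$ with ones to length $P$, and repeat this word periodically with a uniformly random phase.

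The block distribution $c$ of this channel has positive entries, and
$$y=1/P,\qquad z=(D-L)/P,\qquad c(0)=O(1/P).$$
In particular $\beta\le1$, so $M^\star=L+1$. Take $n=\lfloor\lambda P\rfloor-1$. The word $0^D$ occurs once per period, so the risk is $(n+1)/P$. Regularizing with $\epsilon=1/P$ yields an $\eta>0$ for which $R_\infty^+\ge\lambda-o(1)$ as $P\to\infty$. Conversely,
$$R_\infty^+\le\Lambda_\infty^+\le z+\frac{nz}{D-L}\to\lambda.$$

Now take any channel in $\mathcal C_M$. If $M<D$, put $k=D-M$ and $\ell=M-L-1$. The profile is decreasing, so $z\ge y_M\big(\ell+1/(1-\rho)\big)$, and (9) gives
$$y_D=y_M\rho^k\le\frac{\alpha z}{k+\ell+1}=\frac\alpha P.$$
If $M\ge D$, the bound $y_D\le\alpha/P$ holds with $\alpha=1$. Thus $\Lambda_M^+\le z+n\alpha/P$, and $\Lambda_M^+\to\alpha\lambda$ by (i).

To bound the exact risk, let $\mu=\Pr(1^M)\ge1-Mc(0)=1-o(1)$. The excursions of the channel from context $1^M$ are independent and identically distributed, with mean length $1/\mu$. Each ends with a success, so no loss run straddles two of them. By the renewal-reward theorem, an excursion contains on average $y_D/\mu$ loss runs of length at least $D$.

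The mission succeeds if it starts in context $1^M$ and its first $T$ excursions contain no such run. Hence, uniformly over $\mathcal C_M$,
$$1-R\ge\mu\Big(1-\frac{\alpha}{\mu P}\Big)^T\to e^{-\alpha\lambda}.$$
For the last claim of (ii), take $L=1$, $M=2$, and $\lambda=1$, and note that $\alpha_{D-2,0}\to1/e$ as $D\to\infty$.

*Proof of (iii):* By Theorem 2(i), the largest persistence $\bar\rho$ in $\mathcal C_M$ is smaller than $q$. Since $\Lambda\le(n+1)z_D$, we have $R_M^+\le(n+1)\bar\rho^{D-M}$.

The run channel of $Y(M^\star,1/\eta)$ has $\Lambda\ge(n+1)x_0q^D$, where $x_0=x^+_{M^\star}(1/\eta)\in(0,1)$. This lower bound is at most $1$ because $n+1\le T\le q^{-D}$. Theorem 1, together with $\delta\le H$ and $1-e^{-s}\ge s/2$ on $[0,1]$, gives
$$R_\infty^+\ge\frac{(n+1)x_0q^D}{2(1+H)}.$$
Dividing the two bounds proves the claim. ∎

For a fixed nondegenerate fit, $R_\infty^+/R_M^+$ is therefore bounded over all $D$ and $T$ if and only if $M\ge M^\star$. A Gilbert fit has mean burst length $1+1/\beta$. The second-order class of [1] thus suffices, up to the factor in (11), exactly when the mean burst length is at least $2$. The third-order class suffices when it is at least $1+2\eta$.

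The two advantages of long memory appear separately in (11). Control of the burst length accounts for $\alpha$. Even spacing accounts for the passage from $\alpha$ to $1-e^{-\alpha}$. For $M\ge D$ only the latter remains, and the factor is the constant $e/(e-1)$ familiar from [6].

### D. Exact Risk Under Unknown Order

For $T>2D$, the risk also depends on how violations cluster. It can still be optimized exactly, using the occupation-measure method for Markov decision processes [12].

Let $X_t$ be the state from the proof of Lemma 1, with all run lengths of at least $D$ merged into one state $D$. Let $\Delta_t$ be the time since $X$ last equaled $D$, capped at $n+1$, with $\Delta_t=0$ if $X_t=D$. The pair $\xi_t=(X_t,\Delta_t)$ is a function of the last $T$ outcomes and has a deterministic update $\xi_{t+1}=\phi(\xi_t,\gamma_{t+1})$. It determines the last $L$ outcomes, which we denote by $w(\xi_t)$.

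**Proposition 1 (Exact risk interval).** For dense attempts, $R_\infty^+$ and $R_\infty^-$ are the maximum and minimum of $\sum_{\xi:\Delta\le n}f(\xi)$ over $f(\xi,a)\ge0$, where $f(\xi)=f(\xi,0)+f(\xi,1)$, subject to
$$f(\xi')=\sum_{\phi(\xi,a)=\xi'}f(\xi,a),\qquad f(\xi,a)\ge\eta f(\xi),\qquad\sum_{\xi:\,w(\xi)=w}f(\xi,a)=c(wa).$$
This linear program has at most $2(2^L+D)(n+2)$ variables.

*Proof:* The mission fails if and only if $\Delta_T\le n$. For any channel in $\mathcal C_\infty$, the choice $f(\xi,a)=\Pr(\xi_0=\xi,\gamma_1=a)$ is therefore feasible and has objective value $R$.

Conversely, a feasible $f$ defines a stationary chain on the states with $f(\xi)>0$, which emits $a$ with probability $f(\xi,a)/f(\xi)$ and moves to $\phi(\xi,a)$. Its state is the prescribed function of the last $T$ emitted symbols. The emitted process thus belongs to $\mathcal C_T$, and its risk equals the objective value. ∎

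When no positivity bound is available, the worst case of a Gilbert fit has a closed form.

**Proposition 2 (Worst case without a positivity bound).** Let $L=1$, let $c$ have positive entries and $c(0)\le\frac12$, and put $x=\min\{c(10),c(00)/(D-1)\}$. The largest dense-attempt risk over all stationary channels with block distribution $c$ is
$$\lim_{\eta\downarrow0}R_\infty^+=\min\{1,\ c(00)+(T-2D+2)^+x\}. \tag{14}$$

*Proof:* Every stationary channel has a nonincreasing profile, so $y_D\le x$ and $z_D\le z-(D-2)y_D$. With $R\le\Lambda$, this gives the upper bound.

If $T\le2D-2$, mix the all-loss channel, with weight $z$, and the first-order chain with block distribution $(0,y,y,c(11))/(1-z)$. This attains the bound.

Otherwise, take a stationary concatenation of independent, identically distributed blocks $0^A1(01)^K1^J$, chosen as follows. Let $A\ge D$ have mean $1+z/x$. Let $W$ take at most two adjacent integer values and have mean $(2y+c(11))/x-1\ge2$. Since $c(11)\ge z\ge x$,
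$$\mathbb E\lfloor(W-1)/2\rfloor\ge(\mathbb EW-2)/2\ge y/x-1\ge0.$$
We can thus let $K$ be $\lfloor(W-1)/2\rfloor$ times an independent Bernoulli variable, so that $\mathbb EK=y/x-1$. Put $J=W-1-2K\ge0$.

The mean counts of $00$, $01$, $10$, and $11$ per block are $z/x$, $y/x$, $y/x$, and $c(11)/x$. Blocks therefore occur at rate $x$, and the block distribution is $c$.

The slots in which no word $0^D$ ends form intervals of length $G=W+D-1$, one per block. The mission succeeds if and only if the $n+1$ slots $D,\dots,T$ lie in one such interval. Since $G$ takes at most two adjacent integer values,
$$1-R=x\,\mathbb E(G-n)^+=x(\mathbb EG-n)^+=\big(1-z-(T-2D+2)x\big)^+.$$
This attains the bound, and regularization gives the limit in (14). ∎

## IV. Budgeted Attempts: The Guarantee Can Fail

With a transmission budget, the channel evolves unobserved between attempts. A channel of bounded order then partly forgets its state, whereas a channel of unknown order need not.

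For an open-loop schedule that attempts in a fixed set $\mathcal S$ of slots, let $R_M^+(\mathcal S)$ be the largest risk over $\mathcal C_M$. Let $\mathcal S_g$ be the schedule that attempts in every $g$th slot. We denote by $p_*$ the law of the memoryless channel with loss probability $q$, and by $R_*(\mathcal S)$ its risk.

**Proposition 3 (Spaced attempts).** Suppose that $c(w0)>\eta c(w)$ for all $w\in\{0,1\}^L$ and that $c(0)<q$. Put
$$\kappa=\min_{w\in\{0,1\}^L}\frac{c(w0)-\eta c(w)}{(1-2\eta)\,p_*(w)}>0.$$
Then $\kappa R_*(\mathcal S)\le R_\infty^+(\mathcal S)\le R_*(\mathcal S)$ for every open-loop schedule. Moreover, for $L<M<g\le D$,
$$\frac{R_\infty^+(\mathcal S_g)}{R_M^+(\mathcal S_g)}\ge\frac\kappa T\Big(\frac q{\bar q}\Big)^{\lfloor D/g\rfloor},\qquad\bar q=q-\eta^M\big(q-c(0)\big)<q. \tag{15}$$

*Proof:* An $\eta$-positive channel can be coupled with $p_*$ so that it succeeds whenever $p_*$ does. This gives the upper bound.

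For the lower bound, let $c'=c-\kappa p_*$ on words of length at most $L+1$. Then
$$c'(w1)-\eta c'(w)=c(w1)-\eta c(w)\ge0,$$
and $c'(w0)-\eta c'(w)\ge0$ by the choice of $\kappa$. Adding these inequalities gives $c'(w)\ge0$. Hence $c'$ is $1-\kappa$ times the block distribution of an $\eta$-positive order-$L$ chain. The mixture of this chain and $p_*$, with weight $\kappa$ on $p_*$, lies in $\mathcal C_\infty$ and has risk at least $\kappa R_*(\mathcal S)$. In particular, $R_\infty^+(\mathcal S_g)\ge\kappa q^{\lfloor D/g\rfloor}$.

Every channel in $\mathcal C_M$ has a context of length $M$ whose loss probability is at most $c(0)$. Given all outcomes up to slot $t-g$, this context precedes slot $t$ with probability at least $\eta^M$, since $g>M$. The conditional loss probability in slot $t$ is thus at most $\bar q$. Each of the at most $T$ windows of $D$ slots contains at least $\lfloor D/g\rfloor$ attempts. Hence $R_M^+(\mathcal S_g)\le T\bar q^{\lfloor D/g\rfloor}$, which proves (15). ∎

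For fixed $c$, $\eta$, $M$, and $g$, the ratio in (15) grows exponentially in $D$ whenever $\log T=o(D)$. This holds even if $M\ge M^\star$.

## V. Numerical Evaluation

Table I evaluates the running example for $T=60$. The first two rows are quoted from [1]. The others follow from (7), (5), and (14), with $N=13.40$ for $D=12$ and $N=30.35$ for $D=20$.

**Table I. Dense-attempt risk in the running example**

| Quantity | $D=12$ | $D=20$ |
|---|---|---|
| Risk of the fit | $1.46\times10^{-2}$ | $2.07\times10^{-4}$ |
| Second-order certificate $\Lambda_2^+$ | $0.253$ | $0.143$ |
| All-order certificate $\Lambda_\infty^+$ | $0.407$ | $0.157$ |
| Lower bound on $R_\infty^+$ | $0.334$ | $0.145$ |
| Exact worst case as $\eta\downarrow0$ | $0.535$ | $0.259$ |

In both columns, a channel with the same $c$ and $\eta$ has a risk above the second-order certificate. Since $\beta\le1$, Theorem 3 limits the ratio $R_\infty^+/R_2^+$ to less than $3.25$ for every $D$ and $T$.

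The lower end of the risk interval is far more sensitive to the order. For $D=12$ and $T=24$, Theorems 1 and 2 give the exact intervals. After rounding, they are $[4.5\times10^{-5},\,0.115]$ for $M=2$ and $[1.1\times10^{-12},\,0.115]$ for unknown order.

## VI. Conclusion

We removed the order restriction from the worst-case analysis of survival-time risk in [1] and replaced its rare-failure approximation by bounds that hold for every mission length. For dense attempts and a nondegenerate fit, an explicit critical order separates a bounded underestimate of the worst case from an exponentially large one. For Gilbert fits, the best universal factor from that order on is $1/(1-e^{-1/e})$. Under periodic attempts spaced beyond the channel order, the gap can again be exponential.

Two questions are not settled here. For $L\ge2$, we do not determine the best form of the correction $\delta$. For $\eta>0$ and $T>2D$, we obtain bounds on $R_M^+$ and a linear program for $R_\infty^\pm$, but no closed form.
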